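\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CeP}{\mathsf{C_{=}P}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On Strong Lumpability of\\ Positive Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

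\begin{abstract}
Let $X$ be a strictly positive Markov random field (MRF) with finite alphabets on a finite graph, and let $Y$ result from applying a function to each coordinate. Geiger and Al-Bashabsheh gave two sufficient conditions for $Y$ to be an MRF on the same graph. We give a condition on pairs of maximal cliques that is necessary and sufficient for this to hold under every external field. If the condition fails, the Markov property is lost for almost every external field. The condition can be tested in time polynomial in the size of the potential tables of the maximal cliques. We also give a sufficient entropy condition that is weaker than both earlier conditions and, if no function is constant, is necessary for almost every external field. For totally positive MRFs and non-decreasing functions, the clique condition is exact without exceptional fields. For a general single distribution, deciding whether $Y$ is an MRF on the same graph is $\CeP$-complete.
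\end{abstract}

\section{Introduction}

Merging states of a Markov chain usually destroys the Markov property. The classical theory describes when it does not: a test on the transition matrix decides \emph{strong lumpability}, which requires the merged process to be a Markov chain with one and the same transition law for every initial distribution~\cite{KS}.

Geiger and Al-Bashabsheh~\cite{GA} posed the lumpability problem for Markov random fields (MRFs). If $X=(X_1,\dots,X_N)$ is an MRF on a graph $\cG$, when is $Y=(g_1(X_1),\dots,g_N(X_N))$ an MRF on $\cG$? They found one sufficient condition on clique potentials and one on conditional entropies. Neither is necessary.

In this work we prove a necessary and sufficient condition for strictly positive MRFs with finite alphabets, on arbitrary finite graphs and for arbitrary functions. The role of the initial distribution is taken by the single-site potentials, i.e., by the external field. With the interactions held fixed, $Y$ is an MRF on $\cG$ either for every external field or for almost none. We show that the alternative is decided by inspecting two cliques at a time. This yields a test that is polynomial in the size of the potential tables of the maximal cliques, with no bound on degree or treewidth.

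External fields arise in the inference problem that motivates~\cite{GA}. Observing $X$ through a memoryless channel multiplies its distribution by one likelihood factor per vertex. Our condition thus says exactly when the posterior of $Y$ is an MRF on $\cG$ for every memoryless channel with positive transition probabilities and every observation.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and state the problems, and Section~\ref{sec:previous} reviews earlier results. Section~\ref{sec:conditions} contains the main result, Proposition~\ref{prop:main}, followed by an entropy condition that subsumes both conditions of~\cite{GA}. Section~\ref{sec:fixed} studies the null set of exceptional external fields. It is empty for monotone functions of totally positive MRFs, but in general membership in it cannot be decided in polynomial time unless $\mathsf{P}=\mathsf{NP}$. The proofs are collected in Section~\ref{sec:proofs}.

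\section{Notation and Preliminaries}\label{sec:notation}

We largely follow the notation of~\cite{GA}. The undirected graph $\cG=(\cV,E)$ has vertex set $\cV=\{1,\dots,N\}$. The vertices at distance one and two from $i$ form the sets $\cN_i$ and $\cM_i$, respectively. A clique is a possibly empty set of pairwise adjacent vertices, and $\cC$ is the set of all cliques. Vertices called non-adjacent are always distinct.

Vertex $i$ carries a random variable (RV) $X_i$ with finite alphabet $\cX_i$. For $A\subseteq\cV$ we write $X_A$ and $\cX_A$ for the corresponding tuple and product alphabet, and we drop the index if $A=\cV$. The probability mass function (PMF) of $X$ is $p$. \emph{Throughout, $p(x)>0$ for all $x\in\cX$.} Entropy is denoted by $H$ and indicators by $\ind[\cdot]$.

We call $X$ a \emph{$\cG$-MRF} if every $X_i$ is conditionally independent of the remaining RVs given $X_{\cN_i}$. The graph need not be minimal. Once two vertices $i,j$ are specified, $(a,b,r)$ denotes the configuration with value $a$ at $i$, value $b$ at $j$, and values $r$ elsewhere.

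\begin{lem}[Hammersley--Clifford, see {\cite[Sec.~3.2]{Lauritzen}}]\label{lem:HC}
For a positive PMF $p$ the following are equivalent.
\begin{enumerate}
\item $X$ is a $\cG$-MRF.
\item For all non-adjacent $i,j$, the RVs $X_i$ and $X_j$ are independent given all others, i.e., for all $a,a',b,b',r$,
\begin{equation}\label{eq:cross}
p(a,b,r)\,p(a',b',r)=p(a,b',r)\,p(a',b,r).
\end{equation}
\item $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ separates $A$ from $B$ in $\cG$.
\item $p(x)\propto\prod_{C\in\cC}\psi_C(x_C)$ for positive functions $\psi_C$, called potentials.
\end{enumerate}
\end{lem}

A \emph{box} is a set $\cB=\prod_k\cB_k$ with $\emptyset\neq\cB_k\subseteq\cX_k$. Its \emph{interaction graph} $\Gamma(\cB)$ has vertex set $\cV$ and joins two vertices if their identity~\eqref{eq:cross} fails for some four points of $\cB$.

\begin{defin}
The PMF $p$ \emph{splits $i$ from $j$ on $\cB$} if there is a set $A\subseteq\cV$ with $i\in A$ and $j\notin A$, and there are functions $p',p''$, such that
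\begin{equation}\label{eq:split}
p(x)=p'(x_A)\,p''(x_{\cV\setminus A})\quad\text{for all }x\in\cB.
\end{equation}
\end{defin}

By Lemma~\ref{lem:HC}, applied to $X$ conditioned on $\cB$, this holds if and only if (iff) $i$ and $j$ lie in different components of $\Gamma(\cB)$. A splitting on $\cB$ is also a splitting on every box contained in $\cB$.

\section{Problem Statement and Motivating Examples}\label{sec:problem}

From now on $X$ is a $\cG$-MRF, the maps $g_i\colon\cX_i\to\cY_i$ are surjective, and $Y_i=g_i(X_i)$. We write $g_A$ and $g$ for the coordinate-wise maps. The sets $g_i^{-1}(y_i)$ are the \emph{cells} of vertex $i$. A vertex is \emph{visible} if it has at least two cells, i.e., if $g_i$ is not constant. The set of visible vertices is $\cO$, and $\bar\cO=\cV\setminus\cO$. As in~\cite{GA}, the \emph{lumping} $(\cG,p,\{g_i\})$ is \emph{lumpable} if $Y$ is a $\cG$-MRF.

An \emph{external field} is a tuple $h$ of functions $h_i\colon\cX_i\to(0,\infty)$. It turns $p$ into
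\begin{equation}
p^h(x)\propto p(x)\prod_{i\in\cV}h_i(x_i),
\end{equation}
which is again the PMF of a $\cG$-MRF. ``Almost every'' refers to Lebesgue measure on the numbers $h_i(a)$. If $Z$ is the output of a positive memoryless channel with input $X$, then the posterior given $Z=z$ is $p^h$ with $h_i=p_{Z_i|X_i}(z_i|\cdot)$. Every $p^h$ arises in this way.

\begin{problem}[Strong Lumpability]\label{prob:strong}
Call the lumping \emph{strongly lumpable} if $(\cG,p^h,\{g_i\})$ is lumpable for every external field $h$. Characterize this property.
\end{problem}

\begin{problem}[Lumpability for a Given Field]\label{prob:fixed}
Decide whether $(\cG,p,\{g_i\})$ itself is lumpable.
\end{problem}

Problem~\ref{prob:fixed} is the one posed in~\cite{GA}. The name of Problem~\ref{prob:strong} is chosen by analogy with Markov chains, although here every vertex is perturbed and not only the first.

\begin{example}[Strongly Lumpable]\label{ex:switch}
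Let $\cG$ be the path $1$---$2$---$3$. Let $\cX_1=\cX_3=\{0,1\}$ with identity maps, and let $\cX_2=\{1,2,3,4\}$ with cells $\{1,2\}$ and $\{3,4\}$. Put
\[
p(x)\propto 2^{\,x_1\ind[x_2=1]+x_3\ind[x_2=3]}.
\]
Within its first cell $X_2$ interacts only with $X_1$, and within its second cell only with $X_3$. Hence $Y_1$ and $Y_3$ are independent given $Y_2$ under every external field.
\end{example}

\begin{example}[Lumpable but not Strongly Lumpable]\label{ex:product}
On the same path let $X_k=(Y_k,T_k)$. Here $T$ is a symmetric binary Markov chain with flip probability $1/3$, and the $Y_k$ are fair bits, independent of each other and of $T$. This lumping is lumpable. Now take $h_2\equiv1$ and $h_k(y_k,t_k)=1+\ind[y_k=t_k]$ for $k=1,3$. Then $Y_1$ and $Y_3$ become noisy copies of the correlated bits $T_1$ and $T_3$, while $Y_2$ stays independent of the rest. Lumpability is lost.
\end{example}

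\section{Previous Work on MRFs}\label{sec:previous}

The closest work is~\cite{GA}, where lumpability is derived from either of two hypotheses.
\begin{itemize}
\item[(P)] There is a family of potentials for $p$ in which, for each vertex $k$, at most one $\psi_C$ can change when $x_k$ moves within a cell~\cite[Prop.~1]{GA}.
\item[(I)] $H(Y_i|Y_{\cN_i})=H(Y_i|X_{\cN_i})$ for all $i$~\cite[Prop.~2]{GA}.
\end{itemize}
Condition (I) is modeled on a criterion for Markov chains~\cite{GT}, and it holds in Example~\ref{ex:product}. Example~\ref{ex:switch} violates both conditions. There, each edge potential has rank two on one cell of vertex $2$, however the potentials are chosen, and $H(Y_1|X_2)<H(Y_1|Y_2)$. We are not aware of an earlier converse to either condition.

Subfields, for which each $g_i$ is injective or constant, were studied by P\'erez and Heitz~\cite{PH} and by Yeung et al.~\cite{Yeung}. Gurvits and Ledoux~\cite{GL} treated Markov chains with a given initial distribution by linear algebra. Hoessly~\cite{Hoessly} studied lumpings of Bayesian networks, both for a fixed distribution and for all distributions of the source nodes. For a restricted class of directed graphs, \cite[Cor.~9]{Hoessly} gives a sufficient condition involving the lumped parents and the unlumped grandparents of a vertex. Our entropy condition is an undirected relative of it.

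We use several existing ideas. Interactions that vanish for particular values of other variables are known as context-specific independence~\cite{CSI}. M\"obius inversion around a reference configuration is Grimmett's approach to Lemma~\ref{lem:HC}~\cite{Grimmett}. We apply it to the exponents of the irreducible factors of a partition function. Lemma~\ref{lem:split} below is a variant, for groups of variables, of the criterion of Shpilka and Volkovich~\cite{SV} for a multilinear polynomial to have variable-disjoint factors. Finally, Fallat et al.~\cite{Fallat} showed that total positivity survives monotone merging of states and, under a support condition, implies faithfulness. The covariance argument behind Proposition~\ref{prop:mtp} is of the same kind as theirs.

\section{Necessary and Sufficient Conditions for Strong Lumpability}\label{sec:conditions}

Fix any reference configuration $x^*\in\cX$. For $D\subseteq\cV$, distinct $i,j\in D$, and $y\in\cY$, let $\cB^D_{ij}(y)$ be the box whose $k$-th factor is
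\begin{equation}\label{eq:box}
\begin{cases}
\cX_k, & k\in\{i,j\},\\
\{x_k^*\}, & k\in\cO\setminus D,\\
g_k^{-1}(y_k), & \text{otherwise}.
\end{cases}
\end{equation}
This box depends on $y$ only through $y_D$. For $D=\cV$ we write $\cB_{ij}(y)$, which describes the event that $Y_k=y_k$ for all $k\notin\{i,j\}$.

Let $\cD$ be the family of unions $C\cup C'$ of two maximal cliques, possibly equal. If all vertices are visible, we include only those unions with $C\cap C'\ne\emptyset$.

\begin{defin}
The \emph{two-clique condition} holds if $p$ splits $i$ from $j$ on $\cB^D_{ij}(y)$ for all $D\in\cD$, all non-adjacent visible $i,j\in D$, and all $y\in\cY$.
\end{defin}

In computational statements, the input consists of $\cG$, the maps $g_i$, and a full table of positive rationals $\psi_C$ for every maximal clique $C$, with the potentials of smaller cliques absorbed into these tables.

\begin{prop}\label{prop:main}
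For a positive $\cG$-MRF $X$ and any functions $\{g_i\}$, the following are equivalent.
\begin{itemize}
\item[(a)] The two-clique condition holds.
\item[(b)] The lumping is strongly lumpable.
\item[(c)] The external fields $h$ for which $(\cG,p^h,\{g_i\})$ is lumpable form a set of positive measure.
\item[(d)] $p$ splits $i$ from $j$ on $\cB_{ij}(y)$ for all non-adjacent visible $i,j$ and all $y\in\cY$.
\end{itemize}
If they hold, then the PMF of $Y$ is the product, over all cliques $C\subseteq\cO$, of the potentials
\begin{equation}\label{eq:U}
U_C(y_C)=\prod_{B\subseteq C}\mathbb{P}\big(Y_B=y_B,\,X_{\cO\setminus B}=x^*_{\cO\setminus B}\big)^{(-1)^{|C\setminus B|}}.
\end{equation}
Whether they hold can be decided in deterministic polynomial time.
\end{prop}

In particular, the choice of $x^*$ does not matter. No genericity is assumed for the interactions, since only single-site potentials vary in (b) and (c). If all vertices are visible, the result is local: the test for $D$ involves only potentials that meet $D$, and for $C\neq\emptyset$ the normalizing constant of $p$ cancels in~\eqref{eq:U}, leaving sums over subsets of one clique.

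The next statement relates Proposition~\ref{prop:main} to (P). It allows the one potential that sees $x_k$ to vary with $y$.

\begin{cor}\label{cor:owner}
The lumping is strongly lumpable if
\begin{itemize}
\item[(P$'$)] there is a family of potentials for $p$ in which, for each $y\in\cY$ and each vertex $k$, at most one $\psi_C$ depends on $x_k$ on the box $g^{-1}(y)$.
\end{itemize}
If $\cG$ is triangle-free and all vertices are visible, then strong lumpability is equivalent to (P$'$), and also to the following: for each vertex $k$ and each cell $K$ of $k$, at most one neighbor $l$ of $k$ satisfies
\begin{equation}\label{eq:rank}
\operatorname{rank}\big(\psi_{\{k,l\}}(a,b)\big)_{a\in K,\,b\in\cX_l}\ge2 .
\end{equation}
\end{cor}

The second part covers trees and nearest-neighbor grids. When there are triangles, even (P$'$) is too restrictive.

\begin{example}\label{ex:wheel}
Let $\cG$ be the cycle $1,2,3,4$ together with a vertex $5$ adjacent to all four. Vertices $1,\dots,4$ have alphabet $\{\pm1\}$ and identity maps. Vertex $5$ has cells $\{0,1\}$ and $\{2\}$. Put $p(x)\propto\exp(f(x)\,\ind[x_5=1])$, where
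\[
f(x)=\tfrac12(x_1x_2+x_2x_3+x_3x_4-x_4x_1)\in\{\pm1\}
\]
is a function known from query complexity~\cite{Ambainis}. For fixed $x_2,x_4$, it depends on only one of $x_1,x_3$, and vice versa. So (d) holds and the lumping is strongly lumpable.

Suppose that (P$'$) holds. Let $d_C(x_1,\dots,x_4)$ be the change in $\ln\psi_C$ when $x_5$ moves from $0$ to $1$. Then $\sum_Cd_C=f$, and at every point exactly one summand is nonzero. That summand depends on at most two adjacent vertices of the cycle, so fixing these two makes $f$ constant. This is impossible, because the monomial of the opposite edge remains.
\end{example}

We turn to conditional entropies. By Example~\ref{ex:product}, (I) does not imply the two-clique condition. The following condition covers both (I) and (P).

\begin{prop}\label{prop:IT}
For a positive $\cG$-MRF $X$, consider the condition
\begin{equation}\label{eq:IT}
H(Y_i|Y_{\cN_i})=H(Y_i|Y_{\cN_i},X_{\cM_i})\quad\text{for all }i\in\cV.
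\end{equation}
\begin{enumerate}
\item If~\eqref{eq:IT} holds, then $Y$ is a $\cG$-MRF.
\item Each of (I), (P), and (P$'$) implies~\eqref{eq:IT}.
\item Let all vertices be visible. Then the lumping is strongly lumpable iff~\eqref{eq:IT} holds under every $p^h$. Moreover, for almost every $h$, the lumping $(\cG,p^h,\{g_i\})$ is lumpable iff~\eqref{eq:IT} holds under $p^h$.
\end{enumerate}
\end{prop}

Example~\ref{ex:switch} satisfies~\eqref{eq:IT}, which is therefore strictly weaker than ``(P) or (I).''

\section{Lumpability for a Given External Field}\label{sec:fixed}

For fixed interactions, Proposition~\ref{prop:main} answers Problem~\ref{prob:fixed} outside a null set of external fields. Example~\ref{ex:product} shows that this set can be nonempty. It is empty when an attractive model is quantized by thresholds.

For alphabets contained in $\mathbb{R}$, the PMF $p$ is \emph{totally positive} (of order two) if
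\begin{equation}\label{eq:mtp}
p(x)\,p(x')\le p(x\wedge x')\,p(x\vee x')\quad\text{for all }x,x',
\end{equation}
where $\wedge$ and $\vee$ are the coordinate-wise minimum and maximum.

\begin{prop}\label{prop:mtp}
Let $X$ be a positive $\cG$-MRF satisfying~\eqref{eq:mtp}, and let every $g_i$ be real-valued and non-decreasing. Then $Y$ is a $\cG$-MRF iff the two-clique condition holds.
\end{prop}

\begin{example}
Take a grid with at least two rows and two columns, edge potentials $\exp(-\beta(x_k-x_l)^2)$ with $\beta>0$, and arbitrary single-site potentials. Let all $g_k$ be non-decreasing and non-constant. Then~\eqref{eq:mtp} holds, and~\eqref{eq:rank} holds for every neighbor as soon as $|K|\ge2$. Hence $Y$ is an MRF on the grid only if every $g_k$ is injective.
\end{example}

For general MRFs the exceptions are hard to recognize. The class $\CeP$ consists of the problems that ask whether two $\#\mathsf{P}$ functions agree on the input. It contains $\mathsf{coNP}$, and a complete problem is to decide whether a Boolean circuit outputs $1$ on exactly half of its inputs~\cite{Wagner,FFK}.

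\begin{prop}\label{prop:hard}
For positive MRFs, Problem~\ref{prob:fixed} is $\CeP$-complete. It remains so on graphs of bounded degree with $|\cX_i|\le4$ and $|\cY_i|=2$ for all $i$. It is solvable in polynomial time on chordal graphs and on graphs of bounded treewidth.
\end{prop}

Thus, unless $\mathsf{P}=\mathsf{NP}$, no condition that can be tested in polynomial time is necessary and sufficient for the lumpability of every single distribution. In this sense the exceptions left by Proposition~\ref{prop:main} are unavoidable. Distributions with zeros are not covered by our results.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}

We regard the numbers $h_k(a)$ as indeterminates, grouped by the vertex $k$, and write $\one$ for the point at which all of them equal one. A \emph{form on $W\subseteq\cV$} is a nonzero real polynomial that is homogeneous of degree one in each group $h_k$, $k\in W$, and involves no other group.

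Every factor of a polynomial that is homogeneous in a group is itself homogeneous in that group. Hence a form $Q$ on $W$ with $Q(\one)\neq0$ factors uniquely as $Q(\one)$ times a product of irreducible polynomials $q$ with $q(\one)=1$, and these are forms on the blocks of a partition of $W$. In particular, no factor is repeated, and each $h_k$, $k\in W$, occurs in exactly one factor. Irreducible factors are always normalized in this way.

We will also use the identity
\begin{equation}\label{eq:alt}
\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,\ind[T\subseteq B]=0\quad\text{for }T\subsetneq S.
\end{equation}

\begin{lem}\label{lem:split}
Let $i\neq j$ be visible and let $y\in\cY$. Suppose that, for all $h$ in a set of positive measure, $Y_i$ and $Y_j$ are independent under $p^h$ given $X\in\cB_{ij}(y)$. Then $p$ splits $i$ from $j$ on $\cB_{ij}(y)$.
\end{lem}

\begin{IEEEproof}
Let $W=\cV\setminus\{i,j\}$. For $a\in\cX_i$ and $b\in\cX_j$ define the form
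\[
Q_{ab}=\sum_{r\in g_W^{-1}(y_W)}p(a,b,r)\prod_{k\in W}h_k(r_k).
\]
The conditional PMF of $(Y_i,Y_j)$ is proportional to the matrix with entries
\[
\sum_{a\in g_i^{-1}(s)}\ \sum_{b\in g_j^{-1}(t)}h_i(a)h_j(b)\,Q_{ab},\qquad s\in\cY_i,\ t\in\cY_j.
\]
Its $2\times2$ minors are polynomials that vanish on a set of positive measure, hence identically. Substituting the indicators of $\{a,a'\}$ and $\{b,b'\}$ for $h_i$ and $h_j$ gives
\begin{equation}\label{eq:QQ}
Q_{ab}\,Q_{a'b'}=Q_{ab'}\,Q_{a'b}
\end{equation}
whenever $g_i(a)\ne g_i(a')$ and $g_j(b)\neq g_j(b')$.

Both restrictions can be removed. Let $g_j(b)\ne g_j(b')$. The ratio $Q_{ab}/Q_{ab'}$ is the same for any two values of $a$ in different cells. Since $i$ has at least two cells, it is the same for all $a$. Now apply this argument to $Q_{ab}/Q_{a'b}$ as a function of $b$. It follows that~\eqref{eq:QQ} holds for all $a,a',b,b'$.

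For $k\in W$ let $q^k_{ab}$ be the irreducible factor of $Q_{ab}$ that involves $h_k$. Unique factorization in~\eqref{eq:QQ} gives the equality of multisets
\begin{equation}\label{eq:multiset}
\{q^k_{ab},q^k_{a'b'}\}=\{q^k_{ab'},q^k_{a'b}\}.
\end{equation}
Let $W''$ be the set of $k$ such that, for every $b$, the factor $q^k_{ab}$ does not depend on $a$. Let $W'=W\setminus W''$.

For $k\in W'$ choose $b$ such that $a\mapsto q^k_{ab}$ is not constant. Every $a$ then has an $a'$ with $q^k_{ab}\ne q^k_{a'b}$, and~\eqref{eq:multiset} forces $q^k_{ab}=q^k_{ab'}$ for all $b'$. So for $k\in W'$ the factor $q^k_{ab}$ does not depend on its second index.

No factor involves both some $k\in W'$ and some $l\in W''$. Indeed, suppose that $q^k_{ab}=q^l_{ab}$. For every $a'$, the factor $q^l_{a'b}=q^l_{ab}$ of $Q_{a'b}$ involves $h_k$ and therefore equals $q^k_{a'b}$. Thus $q^k_{a'b}$ is constant in $a'$ for this $b$, and hence for every $b$. This contradicts $k\in W'$.

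Consequently $Q_{ab}=Q_{ab}(\one)\,Q'_a\,Q''_b$, with forms $Q'_a$ on $W'$ and $Q''_b$ on $W''$. The matrix $(Q_{ab}(\one))$ has rank one by~\eqref{eq:QQ}. Comparing coefficients yields~\eqref{eq:split} with $A=W'\cup\{i\}$.
\end{IEEEproof}

The implication (b)$\Rightarrow$(c) is trivial. Since $Y$ has a positive PMF under every $p^h$, Lemmas~\ref{lem:HC} and~\ref{lem:split} give (c)$\Rightarrow$(d). For (d)$\Rightarrow$(a), note that $\cB^D_{ij}(y)\subseteq\cB_{ij}(y')$, where $y'$ agrees with $y$ on $D$ and with $g(x^*)$ elsewhere.

\emph{Proof of (a)$\Rightarrow$(b) and of~\eqref{eq:U}.}
Fix $y\in\cY$. For $B\subseteq\cO$ put $B^+=B\cup\bar\cO$ and
\[
Q_B=\sum_{x_{B^+}\in g_{B^+}^{-1}(y_{B^+})}p(x_{B^+},x^*_{\cO\setminus B})\prod_{k\in B^+}h_k(x_k).
\]
This is a form on $B^+$ that depends on $y$ only through $y_B$. For $S\subseteq\cO$ define the rational function
\[
R_S=\prod_{B\subseteq S}Q_B^{\,(-1)^{|S\setminus B|}}.
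\]
M\"obius inversion gives $Q_B=\prod_{S\subseteq B}R_S$. We claim that
\begin{equation}\label{eq:claim}
R_S=1\quad\text{whenever $S\subseteq\cO$ is not a clique.}
\end{equation}

The claim suffices. Under $p^h$, the probability of $Y=y$ is $Q_\cO(h)$ up to a constant that does not depend on $y$. By~\eqref{eq:claim}, $Q_\cO(h)$ is the product of the numbers $R_C(h)$ over the cliques $C\subseteq\cO$. Each is positive and depends on $y$ only through $y_C$. So $Y$ is a $\cG$-MRF by Lemma~\ref{lem:HC}, and $h=\one$ gives~\eqref{eq:U}.

We prove~\eqref{eq:claim} by induction on $|S|$. Choose non-adjacent $i,j\in S$ and group the factors of $R_S$ as
\begin{equation}\label{eq:group}
R_S=\prod_{B\subseteq S\setminus\{i,j\}}\left(\frac{Q_B\,Q_{B\cup\{i,j\}}}{Q_{B\cup\{i\}}\,Q_{B\cup\{j\}}}\right)^{(-1)^{|S\setminus B|}}.
\end{equation}

\emph{Case 1: $S\subseteq D$ for some $D\in\cD$.}
Fix $B$ in~\eqref{eq:group}, and let $y'$ agree with $y$ on $B$ and with $g(x^*)$ elsewhere. The four sums in the fraction evaluate $p$ only on $\cB^D_{ij}(y')$, where~\eqref{eq:split} holds by (a). So each of them is a product of two sums. The first runs over the coordinates in $A$ and is unchanged when $j$ is added to the index set. The second runs over the other coordinates and is unchanged when $i$ is added. Every fraction in~\eqref{eq:group} therefore equals one.

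\emph{Case 2: $S$ lies in no member of $\cD$.}
We first show that
\[
\tilde Q:=\frac{Q_S}{R_S}
\]
is a polynomial, and then that it has the same coefficients as $Q_S$.

Let $q$ be an irreducible factor of some $Q_B$ with $B\subseteq S$. For a clique $C\subseteq S$ let $e(C)\in\mathbb{Z}$ be the exponent of $q$ in $R_C$, and put
\[
m(B)=\sum_{C\in\cC,\ C\subseteq S}e(C)\,\ind[C\subseteq B],\qquad B\subseteq S.
\]
By the induction hypothesis, $m(S)$ is the exponent of $q$ in $\tilde Q$, and for $B\subsetneq S$ the number $m(B)$ is the exponent of $q$ in $Q_B$. A form has no repeated factor. Hence $\varphi:=m^2-m$ vanishes on all proper subsets of $S$.

On the other hand, $\varphi$ is a linear combination of functions $B\mapsto\ind[C\cup C'\subseteq B]$, where $C,C'\subseteq S$ are cliques, possibly equal, with $e(C)e(C')\ne0$. Each such union lies in a member of $\cD$. This is immediate if $\bar\cO\ne\emptyset$. If $\bar\cO=\emptyset$, then $R_C$ involves only the groups $h_k$ with $k\in C$. Any vertex whose group occurs in $q$ then lies in $C\cap C'$, so $C$ and $C'$ extend to intersecting maximal cliques.

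By the assumption of Case 2, each of these unions is a proper subset of $S$. Identity~\eqref{eq:alt} now gives
\[
\varphi(S)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\varphi(B)=0.
\]
So $m(S)\in\{0,1\}$ for every $q$, and $\tilde Q$ is a polynomial.

The function $R_S$ is homogeneous in $h_k$ of degree $\sum_{B\subseteq S}(-1)^{|S\setminus B|}\ind[k\in B^+]$. This degree is zero by~\eqref{eq:alt}, because $|S|\ge2$. Thus $\tilde Q$, like $Q_S$, is a form on $S^+$ in the variables $h_k(a)$ with $a\in g_k^{-1}(y_k)$. The coefficients of such a form are its values at the points $\delta_x$, $x\in g^{-1}(y)$, defined by $h_k(a)=\ind[a=x_k]$. At these points,
\[
Q_B(\delta_x)=p(x_{B^+},x^*_{\cO\setminus B})>0.
\]
Since $X$ is a $\cG$-MRF and $i,j$ are non-adjacent, \eqref{eq:cross} shows that every fraction in~\eqref{eq:group} equals one at $\delta_x$. Hence $\tilde Q(\delta_x)=Q_S(\delta_x)$ for all $x\in g^{-1}(y)$. Therefore $\tilde Q=Q_S$, which proves~\eqref{eq:claim}.

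\emph{Running time.}
Let $L$ be the total number of table entries. Two maximal cliques $C,C'$ contribute at most $N^2|\cX_C||\cX_{C'}|$ boxes to the two-clique condition, so there are at most $N^2L^2$ boxes in all. It suffices to compute $\Gamma(\cB)$ in polynomial time for a given box $\cB$.

Fix two vertices and values $a,a',b,b'$ allowed by $\cB$. Let $\rho(r)$ be the ratio of the two sides of~\eqref{eq:cross}, where $r$ ranges over the remaining factors of $\cB$, and fix one such $r^\circ$. We claim that $\rho\equiv1$ as soon as $\rho(r)=1$ for all $r$ that agree with $r^\circ$ outside some maximal clique.

Let $r^B$ equal $r$ on $B$ and $r^\circ$ elsewhere. By M\"obius inversion over the remaining vertices,
\[
\ln\rho(r)=\sum_S\sum_{B\subseteq S}(-1)^{|S\setminus B|}\ln\rho(r^B).
\]
If $S$ is a clique, the inner sum vanishes by assumption. Otherwise it vanishes because $\ln\rho$ is a sum of functions of single cliques, each of which ignores some coordinate in $S$. This proves the claim. So at most $L$ values of $\rho$ have to be compared with one, and each is a ratio of products of $O(L)$ table entries. \qed

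\subsection{Proof of Corollary~\ref{cor:owner}}

We show that (P$'$) implies
\begin{equation}\label{eq:allpairs}
\begin{gathered}
\text{$p$ splits $i$ from $j$ on $\cB_{ij}(y)$}\\
\text{for all $y$ and all non-adjacent $i,j\in\cV$,}
\end{gathered}
\end{equation}
which contains (d). Let $A$ consist of $i$ and of all $k$ such that some $\psi_C$ with $i\in C$ depends on $x_k$ on $\cB_{ij}(y)$. No clique contains both $i$ and $j$, so $j\notin A$. It remains to check that no $\psi_{C'}$ with $i\notin C'$ depends, on this box, on a coordinate $k\in A$.

Suppose that one does. Then $k\notin\{i,j\}$, and some $\psi_C$ with $i\in C$ also depends on $x_k$. The dependence of $\psi_C$ occurs at some value $x_i=a$, regardless of $x_j$. That of $\psi_{C'}$ occurs at some value $x_j=b$, regardless of $x_i$. Replacing $y_i$ by $g_i(a)$ and $y_j$ by $g_j(b)$ gives a configuration for which (P$'$) fails. This proves~\eqref{eq:allpairs}.

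Now let $\cG$ be triangle-free with all vertices visible. The members of $\cD$ that contain a non-adjacent pair are the paths $i$---$k$---$j$. The corresponding boxes are $\cX_i\times K\times\cX_j$, with $K$ a cell of $k$ and all other coordinates fixed. For $l\in\{i,j\}$, the only potential involving both $k$ and $l$ is $\psi_{\{k,l\}}$. So the interaction graph contains $\{k,l\}$ iff~\eqref{eq:rank} holds, and it has no other edges. The rank condition is thus the two-clique condition.

Finally, the rank condition implies (P$'$). Treat each vertex $k$ and each of its cells $K$ in turn. For every neighbor $l$ with rank one, write $\psi_{\{k,l\}}(a,b)=u(a)v(b)$ for $a\in K$, with $u,v>0$, and move the factor $u(a)$ into $\psi_{\{k\}}(a)$. If one neighbor satisfies~\eqref{eq:rank}, then afterwards move $\psi_{\{k\}}(a)$, $a\in K$, into the potential of that edge. Now at most one potential depends on $x_k$ within $K$. These steps multiply potentials by positive functions of $x_k$ that equal one outside $K$. They change neither the ranks nor the outcome of earlier steps. \qed

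\subsection{Proof of Proposition~\ref{prop:IT}}

Let $F_i=\cV\setminus(\cN_i\cup\{i\})$. The set $\cM_i$ separates $\cN_i\cup\{i\}$ from $F_i\setminus\cM_i$. By Lemma~\ref{lem:HC}, the right side of~\eqref{eq:IT} therefore equals $H(Y_i|Y_{\cN_i},X_{F_i})$. Moreover,
\begin{align*}
H(Y_i|X_{\cN_i})&=H(Y_i|X_{\cN_i},X_{F_i})\\
&\le H(Y_i|Y_{\cN_i},X_{F_i})\\
&\le H(Y_i|Y_{\cN_i},Y_{F_i})\\
&\le H(Y_i|Y_{\cN_i}).
\end{align*}
The equality is the Markov property of $X$, and each inequality replaces the conditioning RVs by a function of them. Under~\eqref{eq:IT} the last inequality is tight for every $i$, which proves part~1. Under (I) all three are tight, so (I) implies~\eqref{eq:IT}.

Next assume~\eqref{eq:allpairs}. Fix $i$ and replace $g_k$ by the identity for all $k\in F_i$. Every box in~\eqref{eq:allpairs} for the new maps is contained in one for the old maps, so~\eqref{eq:allpairs} remains true. By Proposition~\ref{prop:main}, the tuple $(Y_i,Y_{\cN_i},X_{F_i})$ is a $\cG$-MRF under every $p^h$. Its Markov property at $i$ gives~\eqref{eq:IT} at $i$. Since (P) implies (P$'$), and (P$'$) implies~\eqref{eq:allpairs}, part~2 follows.

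If all vertices are visible, then~\eqref{eq:allpairs} is condition (d). So for a strongly lumpable lumping, both lumpability and~\eqref{eq:IT} hold for every $h$. For any other lumping, lumpability fails for almost every $h$ by Proposition~\ref{prop:main}, and then~\eqref{eq:IT} fails by part~1. This proves part~3. \qed

\subsection{Proof of Proposition~\ref{prop:mtp}}

Sufficiency is part of Proposition~\ref{prop:main}. If the two-clique condition fails, then so does (d). Hence there are non-adjacent visible $i,j$ and a box $\cB=\cB_{ij}(y)$ such that $\Gamma(\cB)$ contains a path from $i$ to $j$. All expectations below are conditional on $X\in\cB$. We show that $\Cov(Y_i,Y_j)>0$, so that $Y$ is not a $\cG$-MRF.

The FKG inequality~\cite{FKG} states that, under a positive PMF on a box satisfying~\eqref{eq:mtp}, any two non-decreasing functions $\xi,\eta$ have non-negative covariance. It applies to $\cB$ and to all boxes inside $\cB$. For $T\subseteq\cV$ and $x_T\le x'_T$, the ratio $p(x'_T,\cdot)/p(x_T,\cdot)$ is non-decreasing by~\eqref{eq:mtp}. The inequality thus also shows that $\Ex[\xi|X_T]$ is non-decreasing in $X_T$. Consequently, both terms on the right of
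\begin{multline}\label{eq:total}
\Cov(\xi,\eta)=\Ex\big[\Cov(\xi,\eta|X_T)\big]\\+\Cov\big(\Ex[\xi|X_T],\Ex[\eta|X_T]\big)
\end{multline}
are non-negative. We draw two conclusions.

First, $\Cov(X_k,X_l)>0$ for every edge $\{k,l\}$ of $\Gamma(\cB)$. Take $T=\cV\setminus\{k,l\}$, and let $\mu$ be the PMF of $(X_k,X_l)$ given $X_T=x_T$. The conditional covariance is
\[
\sum_{a<a',\,b<b'}(a'-a)(b'-b)\big(\mu_{ab}\mu_{a'b'}-\mu_{ab'}\mu_{a'b}\big).
\]
All summands are non-negative by~\eqref{eq:mtp}. For some $x_T$ one of them is positive, by the definition of $\Gamma(\cB)$.

Second, if non-decreasing $\xi$ and $\eta$ both have positive covariance with $X_k$, then $\Cov(\xi,\eta)>0$. Indeed, $\Ex[\xi|X_k]$ and $\Ex[\eta|X_k]$ are then non-constant non-decreasing functions $u$ and $v$ of $X_k$. With an independent copy $X_k'$ of $X_k$, their covariance is
\[
\tfrac12\Ex\big[(u(X_k)-u(X_k'))(v(X_k)-v(X_k'))\big].
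\]
The integrand is non-negative, and it is positive when $X_k$ and $X'_k$ are the two extreme values of $\cB_k$. Now use~\eqref{eq:total} with $T=\{k\}$.

The same formula shows that $\Cov(Y_i,X_i)>0$ and $\Cov(Y_j,X_j)>0$, because $g_i$ and $g_j$ are non-constant and non-decreasing. Applying the two conclusions along the path gives $\Cov(Y_i,X_k)>0$ for each of its vertices $k$ in turn. A last application with $k=j$ gives $\Cov(Y_i,Y_j)>0$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

\emph{Upper bounds.}
Scale the tables to integers and let $\Psi(y)=\sum_{x\in g^{-1}(y)}\prod_C\psi_C(x_C)$. By Lemma~\ref{lem:HC}, lumpability is equivalent to the vanishing of
\[
\sum\big(\Psi(a,b,r)\Psi(a',b',r)-\Psi(a,b',r)\Psi(a',b,r)\big)^2,
\]
where the sum runs over all non-adjacent $i,j$, all $a,a'\in\cY_i$ and $b,b'\in\cY_j$, and all $r\in\cY_{\cV\setminus\{i,j\}}$. After expanding the squares and the sums $\Psi$, this is a difference of two sums of non-negative integers computable in polynomial time, indexed by strings of polynomial length. Both sums are $\#\mathsf{P}$ functions, so the problem is in $\CeP$.

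For fixed $i,j,a,a',b,b'$, the expansion consists of three sums of the form $\sum_r\prod_{s=1}^4\Psi(a_s,b_s,r)$. Each is the partition function of a model on $\cG$ whose state at vertex $k$ is a quadruple $(x_k^1,\dots,x_k^4)$ and whose potentials are $\prod_s\psi_C(x^s_C)$. At $i$ and $j$ the four symbols lie in prescribed cells, and at any other vertex they lie in a common cell. The junction tree algorithm~\cite{LS} evaluates such a partition function in time polynomial in the input length and in $\sum_B|\cX_B|^4$, where $B$ ranges over the bags of a tree decomposition. This is polynomial for bounded treewidth. It is also polynomial for chordal graphs, whose maximal cliques can serve as the bags.

\emph{Hardness.}
We use the standard encoding of a circuit by a cubic polynomial over $\mathbb{F}_2$, cf.~\cite{EK}. After a polynomial-time transformation, the circuit consists of $n-1\ge1$ NAND gates, and each wire feeds at most two gates. Introduce a bit $w$ for each of the $M$ wires, including the inputs, and a bit $\lambda_\ell$ for each gate. If gate $\ell$ has inputs $w',w''$ and output $w$, put
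\[
f_\ell=\lambda_\ell\,(w+w'w''+1)\in\mathbb{F}_2.
\]
Let $f_n$ be the bit of the output wire, and let $f=f_1+\dots+f_n$. Averaging $(-1)^f$ over the $\lambda_\ell$ removes every assignment of the wires that violates a gate. Hence, for independent fair bits,
\[
\Ex(-1)^f=2^{-M}\sum_{\text{inputs}}(-1)^{\text{output}}.
\]

Add bits $T_0,\dots,T_n$ and the positive potentials
\[
\psi_\ell=1+\ind[t_\ell=t_{\ell-1}+f_\ell\text{ in }\mathbb{F}_2],\qquad\ell=1,\dots,n.
\]
Let $\cG$ have one vertex per bit, with two vertices adjacent if they occur in a common potential. A potential has at most six arguments, and a bit occurs in at most four potentials. So the degree is at most $20$, and the tables of the maximal cliques can be written down in polynomial time. The vertices of $T_0$ and $T_n$ are non-adjacent because $n\ge2$.

Change variables from $T_\ell$ to $\varepsilon_\ell=T_\ell+T_{\ell-1}+f_\ell$ for $\ell\geq1$. Under the PMF proportional to $\prod_\ell\psi_\ell$, the bit $T_0$, the wire bits, the $\lambda_\ell$, and the $\varepsilon_\ell$ are mutually independent. Each $\varepsilon_\ell$ equals one with probability $1/3$, and the other bits are fair. Therefore $T_0+T_n=f+\sum_\ell\varepsilon_\ell$ is independent of $T_0$, and
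\[
\Ex(-1)^{T_0+T_n}=3^{-n}\,\Ex(-1)^f.
\]
It follows that $T_0$ and $T_n$ are independent iff the circuit outputs $1$ on exactly half of its inputs.

Let $g_k$ be the identity at the vertices of $T_0$ and $T_n$. At every other vertex, append an independent fair bit to the state and let $g_k$ return that bit. Then $X$ is a positive $\cG$-MRF with $|\cX_k|\le4$ and $|\cY_k|=2$. The RV $Y$ consists of $(T_0,T_n)$ and of fair bits that are independent of everything else. So $Y$ is a $\cG$-MRF iff $T_0$ and $T_n$ are independent, which completes the reduction. \qed

\end{document}
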